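# The Exact Price of Sampling and Sketching in Federated LoRA: Optimal Rounds, Bits and Wall-Clock Time for a Planted Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated LoRA saves bandwidth by sampling clients and by shortening their uploads. Existing designs balance the two by minimizing an upper bound for one algorithm. We find the balance that is optimal among all protocols, with its exact leading constant, for learning a planted rank-one $d\times d$ update from many noisy clients. A client that is sampled with probability $q$ and uploads $kd$ bits affects the optimal number of rounds only through $q(1-4^{-k})$. We then determine the minimum wall-clock time on a shared channel over all protocols and all data-independent schedules. For identical clients with total signal-to-noise ratio $\rho>1$, it is necessary and sufficient to upload $(1+o(1))\,d\log_2 d/(2(\rho-1))$ bits per client, however many rounds are used. The converse allows arbitrary encodings and unlimited local computation. A rank-one LoRA method with error feedback attains it.

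**Index Terms:** LLM fine-tuning, federated learning, LoRA, client sampling, communication complexity.

## I. Introduction

Low-rank adaptation (LoRA) [2] describes an update to a $d\times d$ layer with $O(d)$ numbers, which makes federated fine-tuning over wireless links feasible. When the link is still the bottleneck, a client can participate less often or send less each time. Both choices shorten a round and increase the number of rounds.

Hou et al. [1] ask how to make these choices jointly so as to minimize wall-clock time. They derive a convergence bound for sketched LoRA under independent sampling, fit its constants, and minimize it. An upper bound for one method does not reveal the true exchange rate between participation and message size. It also leaves open whether another method is much faster. We settle both questions for a planted rank-one update.

### A. Related Works

*1) Federated LoRA.* The sketching mechanism is due to Fang et al. [3]. Their guarantees, like those of [1], are upper bounds for reaching a stationary point of a sketched objective. Peng et al. [4] bound the worst-case progress of one round of rank-limited updates. These results do not constrain general encodings.

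*2) Lower bounds for low-rank estimation.* Finding a planted direction requires $\Omega(\log d)$ matrix-vector products [5]. It also requires $\Omega(\log d/\log\log d)$ rounds of $d^{2-\Omega(1)}$ linear measurements [6]. These models restrict the form of the queries. Moreover, a bound on rounds does not bound airtime, since messages may be short.

The worst-case communication bounds for distributed PCA in [7] are linear in $d$ per client. Bit-constrained estimation has been studied through data processing inequalities [8], [10] and Fisher information [9]. I know of no earlier $\Omega(d\log d)$ bound on the bits per client for constant-accuracy recovery.

*3) Tools.* Our converse reduces learning to causal tracking of a Gaussian process. The entropy-power recursion for tracking is classical [11]. The combination $q(1-4^{-k})$ appears in tracking over packet-drop channels [12], where the process is given in advance. The new step here is to show that every learning protocol creates such a process and must track it.

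We also use a pinning argument in the style of [13], Talagrand's inequality [14], channel simulation by rejection sampling [15], error feedback [16], and Gaussian conditioning [17].

### B. Our Contributions

- We bound the accuracy of every protocol by a linear recursion that depends only on its upload schedule (Theorem 1).
- We determine the optimal number of rounds under heterogeneous sampling probabilities and message sizes (Theorem 2).
- We determine the optimal wall-clock time and total communication, with no restriction on the number of rounds (Theorem 3 and Corollary 1).

## II. System Model

Logarithms are natural unless marked, and $\ell=\log d$. We write $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive constants independent of $d$.

### A. Federated LoRA with a Planted Update

A frozen layer needs the update $W^*=vv^\top/\sqrt d$, where $v\sim\mathcal N(0,I_d)$. Client $n\in\{1,\dots,N\}$ holds

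$$X_n=\sqrt{\rho_n}\,W^*+Z_n. \tag{1}$$

The $Z_n$ are independent GOE matrices: they are symmetric, with density proportional to $\exp(-\|Z\|_F^2/4)$. Put $\rho=\sum_n\rho_n$.

In LoRA terms, client $n$ has loss $\frac12\|\mathbf{BA}-X_n/\sqrt{\rho_n}\|_F^2$ and data share $\rho_n/\rho$. Its gradient in $\mathbf B$ at $\mathbf B=0$, $\mathbf A=w^\top$ is a known multiple of $X_nw$.

The *gain* of an estimate $\hat W$ is

$$1-\frac{\mathbb E\|\hat W-W^*\|_F^2}{\mathbb E\|W^*\|_F^2}.$$

The frozen model has gain zero. For $\rho>1$, the optimally scaled top eigenvector of the pooled data has limiting gain $\xi^*=(1-1/\rho)^2$ [18].

### B. Protocols and Independent Client Sampling

A *schedule* is an array of nonnegative integers $b_n^r$, for rounds $r=1,\dots,R$. It may be random, but it is independent of $v$ and the data. Write $b_n=\sum_r b_n^r$.

In round $r$, the clients upload simultaneously and client $n$ sends $b_n^r$ bits. Its message is an arbitrary function of $X_n$, all messages from earlier rounds, and public or private randomness. After round $R$, the server outputs $\hat W$. Computation and the downlink are unrestricted.

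*Independent sampling* with parameters $(\mathbf q,\mathbf k)$ is the schedule

$$b_n^r=\mathbb I_n^r\lfloor k_nd\rfloor,\qquad \mathbb I_n^r\sim\mathrm{Bernoulli}(q_n)\ \text{independently}.$$

Thus $k_n$ is the message size in bits per coordinate. A rank-$k$ LoRA sketch with $p$-bit entries has $k_n=2kp$.

### C. Rank-One LoRA with Error Feedback

Our upper bounds use the following method.

**Algorithm 1.** The inputs are fractions $\alpha_n\in(0,1)$. Start with a fixed unit vector $w_0$, with $\delta_0=1$, and with $e_n=0$, $\sigma_n=0$ for all $n$. In round $r$, let $P_r$ project onto $\{w_0,\dots,w_{r-1}\}^\perp$.

1. Each client sets $e_n\leftarrow P_r(e_n+\sqrt{\delta_{r-1}}X_nw_{r-1})$ and $\sigma_n\leftarrow\sigma_n+\delta_{r-1}$. An absent client can defer this step.
2. Each sampled client delivers $\hat e_n\sim\mathcal N(\alpha_ne_n,\ \alpha_n(1-\alpha_n)\sigma_nP_r)$.
3. Summing over sampled clients, the server forms $\delta_r=\sum\rho_n\alpha_n\sigma_n$ and $Y_r=\sum\sqrt{\rho_n}\hat e_n$. It broadcasts $w_r=Y_r/\|Y_r\|$.
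4. Each sampled client sets $e_n\leftarrow e_n-\hat e_n$ and $\sigma_n\leftarrow(1-\alpha_n)\sigma_n$.

Stop when $\delta_r\ge d/\ell^{10}$.

Appendix B implements Step 2 with $\lfloor k_nd\rfloor$ bits whenever $\alpha_n<1-4^{-k_n}$. It also adds a short finishing phase.

## III. Convergence Analysis

### A. Assumptions

**Assumption 1.** The clients form a fixed number of classes, with identical parameters within each class. The class totals of $\rho_n$, and the values $q_n\in(0,1]$ and $k_n>0$, do not depend on $d$. Also $\rho>1$.

**Assumption 2.** We have $\Gamma:=1+d\max_n\rho_n=d^{o(1)}$ and $N\le d^{O(1)}$.

Assumption 2 describes the cross-device regime, with at least $d^{1-o(1)}$ clients in each class.

### B. Convergence Analysis

The first theorem needs less than these assumptions.

**Theorem 1.** Fix $\rho$. There is a constant $C$ such that the following holds for large $d$. Suppose that $\max_n\rho_n\le\ell^{-4}$, and take a deterministic schedule with $\sum_n\rho_nb_n\le d\ell^2$. Set $D_n^0=0$ and

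$$
\begin{aligned}
s_r&=(1+C\ell^{-2})\sum_n\rho_nD_n^r+C\Gamma\ell^{14},\\
D_n^r&=4^{-b_n^r/d}D_n^{r-1}+(1-4^{-b_n^r/d})\,s_{r-1}.
\end{aligned}\tag{2}
$$

Then every protocol with this schedule has gain at most $Cs_R/d$.

*Proof sketch.* We show that $s_r$ bounds the Fisher information that the transcript carries about $v$. Client $n$ adds to this information only by describing the product of $Z_n$ with the transcript's score vector. That product behaves like a Gaussian random walk, and $b$ bits can reduce its entropy power by at most a factor $4^{b/d}$. Appendix A gives the full proof. ∎

Induction in (2) shows that $s_r$ is nondecreasing and that $D_n^r<s_{r-1}$ for $r\ge1$.

For independent sampling, define $z=z(\mathbf q,\mathbf k)>1$ as the unique solution of

$$\sum_n\frac{\rho_n\lambda_n}{z-1+\lambda_n}=1,\qquad \lambda_n=q_n(1-4^{-k_n}). \tag{3}$$

**Theorem 2.** Under Assumptions 1 and 2, fix $\xi\in(0,\xi^*)$. The least number of rounds in which a protocol with independent sampling $(\mathbf q,\mathbf k)$ attains gain $\xi$ is

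$$(1+o(1))\frac{\log d}{\log z(\mathbf q,\mathbf k)}.$$

The proof is in Appendix B.

**Remark 1-a (About $\mathbf q$).** For identical clients, $z=1+(\rho-1)q(1-4^{-k})$. The leading term does not depend on $\xi$. Before this time no protocol improves noticeably on the frozen model, and shortly afterwards the pooled accuracy is attainable.

**Remark 1-b (About $\mathbf k$).** The benefit of longer messages saturates exponentially. Four bits per coordinate of one vector give more than $99.6\%$ of the largest possible $\lambda_n$. No fixed increase in rank, precision or local steps can substitute for participation beyond that limit.

**Remark 1-c (The trade-off).** The designs $(q,k)=(0.2,16)$ and $(1,0.161)$ both have $\lambda\approx0.2$. They need essentially the same number of rounds, but the first uploads about twenty times as many bits.

## IV. Problem Formulation

### A. Bandwidth Allocation

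Let $c_n$ be the time that client $n$ needs to upload $d$ bits using the whole band. Let $\tau\ge0$ be a common computation time or latency per round. The bandwidth allocation of [1] makes all participants finish together, so round $r$ lasts

$$\tau+\sum_nc_nb_n^r/d.$$

We take $c_n$ to be constant within classes. In a suitable time unit, $\tau$ and the positive class totals of $c_n$ are assumed not to depend on $d$.

### B. Problem Formulation

We seek the earliest deadline that any protocol can meet:

$$
\textbf{P1:}\quad\min T\quad\text{s.t.}\quad \tau R+\sum_n\frac{c_nb_n}{d}\le T\ \text{ surely},\qquad \text{gain}\ge\xi.
$$

The minimum is over all protocols and schedules. It includes correlated sampling, cyclic participation, and message sizes that change over time.

## V. Optimization of Sampling and Message Sizes

### A. The Optimal Wall-Clock Time

**Theorem 3.** Under Assumptions 1 and 2, for every fixed $\xi\in(0,\xi^*)$, the value of P1 is $(\Psi+o(1))\log d$, where

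$$\Psi=\inf_{\mathbf k}\frac{\tau+\sum_nc_nk_n}{\log z(\mathbf 1,\mathbf k)}.$$

The infimum is over positive vectors that are constant on classes.

*Proof.* The upper bound is Theorem 2 with $\mathbf q=\mathbf 1$ and a nearly optimal $\mathbf k$.

For the lower bound, define, for $z\ge1$ and $0\le y<1/z$,

$$\phi(y,z)=\log_4\frac{1-y}{1-zy}\ \ge\ \frac{y}{1-y}\cdot\frac{\log z}{\log4}. \tag{4}$$

Let

$$\Psi_a=\inf\Big\{\frac{\tau+\sum_nc_n\phi(y_n,z)}{\log z}:\ z>1,\ 0\le y_n<\frac1z,\ \sum_n\rho_ny_n\ge a\Big\}. \tag{5}$$

Since $\phi$ is convex in $y$, we may take $y_n$ constant on classes. The relation $k_n=\phi(y_n,z)$ is equivalent to $y_n=\lambda_n/(z-1+\lambda_n)$, with $\lambda_n=1-4^{-k_n}$. Hence $\Psi_1=\Psi$.

We next show that $\Psi_a\to\Psi$ as $a\uparrow1$. Take a feasible point of (5) with value at most $\Psi$. By (4) and $\rho_n\le Cc_n$, we have $\sum\rho_ny_n/(1-y_n)\le C$. Cauchy–Schwarz then gives $\sum\rho_ny_n(1-y_n)\ge a^2/C$.

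Keep $\mathbf k$ fixed and multiply $z-1$ by $1-\eta$. This raises $y_n$ by at least $\eta y_n(1-y_n)$ and multiplies $\log z$ by at least $1-\eta$. A choice $\eta=O(1-a)$ makes the point feasible at level one. Thus $\Psi_a\ge(1-O(1-a))\Psi$.

Now take a feasible protocol with $T\le(\Psi+1)\ell$, and fix its randomness so that its gain is at least $\xi$. Then $\sum\rho_nb_n=O(d\ell)$, so Theorem 1 gives $s_R\ge cd$. Put $z_r=s_r/s_{r-1}$ and $y_n^r=D_n^r/s_r$. Recursion (2) says

$$1-z_ry_n^r=4^{-b_n^r/d}(1-y_n^{r-1}).$$

Taking logarithms and telescoping from $y_n^0=0$ gives $b_n/d\ge\sum_r\phi(y_n^r,z_r)$. Therefore

$$T\ge\sum_r\Big[\tau+\sum_nc_n\phi(y_n^r,z_r)\Big].$$

Every term is nonnegative. Whenever $s_r\ge\ell s_0$, (2) gives $\sum_n\rho_ny_n^r\ge1-2/\ell$, so the $r$th term is at least $\Psi_{1-2/\ell}\log z_r$. Consequently,

$$T\ge\Psi_{1-2/\ell}\log\frac{s_R}{\ell s_0}\ge(\Psi-o(1))\log d.\qquad∎$$

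### B. The Optimal Design

For fixed $z$, problem (5) with $a=1$ is convex. Its optimality conditions are

$$(1-y_n)(1-zy_n)=\min\{1,\ \nu c_n/\rho_n\},$$

where $\nu$ is chosen so that $\sum\rho_ny_n=1$. The message sizes are then $k_n=\phi(y_n,z)$, and only a scalar search over $z\in(1,\rho)$ remains.

Clients with a large cost per unit of data need to speak only in the finishing phase. All others speak in every round. With a common computation time, sampling therefore never improves on short messages to leading order.

**Corollary 1.** For identical clients, under the hypotheses of Theorem 3, the minimum average number of uploaded bits per client is

$$(1+o(1))\frac{d\log_2d}{2(\rho-1)}.$$

*Proof.* Take $\tau=0$ and $c_n=1/N$. Then

$$\Psi=\inf_{k>0}\frac{k}{\log(1+(\rho-1)(1-4^{-k}))}=\frac1{(\rho-1)\log4}.\qquad∎$$

**Remark 2.** The logarithm is also necessary for a nonsymmetric update $uv^\top/\sqrt d$ in i.i.d. Gaussian noise. That model is an off-diagonal block of (1), taken in dimension $2d$ with signal-to-noise ratios $2\rho_n$. It therefore requires at least $(1-o(1))\,d\log_2d/(2\rho-1)$ bits per client.

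## VI. Conclusion

For a planted rank-one update, equation (3) gives the exact exchange rate between participation and message size, and Theorem 3 gives the optimal wall-clock time.

The results are asymptotic, and their lower-order terms are large. The optimal quantizer uses an exponential codebook. With fewer clients, Theorem 1 gives $\log(d/\Gamma)-O(\log\log d)$ in place of $\log d$, and I do not prove a matching upper bound. Data-dependent schedules and general losses are not covered.

## References

[1] Y. Hou et al., "Adaptive federated LoRA in heterogeneous wireless networks with independent sampling," arXiv:2505.23555.

[2] E. Hu et al., "LoRA: Low-rank adaptation of large language models," ICLR, 2022.

[3] W. Fang et al., "Federated sketching LoRA: A flexible framework for heterogeneous collaborative fine-tuning of LLMs," arXiv:2501.19389.

[4] H. Peng, H. Yu, X. Li and Q. Yang, "Why federated LoRA fails under data heterogeneity," arXiv:2602.01746.

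[5] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," STOC, 2018.

[6] P. Kacham and D. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," arXiv:2311.17281.

[7] C. Boutsidis, D. Woodruff and P. Zhong, "Optimal principal component analysis in distributed and streaming models," STOC, 2016.

[8] M. Braverman et al., "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

[9] L. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," JMLR, 2020.

[10] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, "Communication complexity of estimating correlations," STOC, 2019.

[11] G. Nair and R. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," SIAM J. Control Optim., 2004.

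[12] A. Khina, V. Kostina, A. Khisti and B. Hassibi, "Tracking and control of Gauss–Markov processes over packet-drop channels with acknowledgments," IEEE Trans. Control Netw. Syst., 2019.

[13] A. Montanari, "Estimating random variables from random sparse observations," Eur. Trans. Telecommun., 2008.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," Geom. Funct. Anal., 1996.

[15] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, "The communication complexity of correlation," IEEE Trans. Inf. Theory, 2010.

[16] F. Seide et al., "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," Interspeech, 2014.

[17] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," Commun. Math. Phys., 2014.

[18] F. Benaych-Georges and R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," Adv. Math., 2011.

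[19] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

Fix the protocol's randomness. Let $\Pi^r$ be the transcript of the first $r$ rounds, and let $\mathcal F_r=\sigma(v,\Pi^r)$. Write $Z_{-n}=(Z_m)_{m\ne n}$.

The data sets that produce a given transcript form a product set. Hence the $Z_n$ are independent given $\mathcal F_r$. The same holds for any prefix of the transcript written out bit by bit. Given $v$ and $Z_{-n}$, the transcript takes at most $2^{b_n}$ values, so

$$I(Z_n;\mathcal F_r)\le b_n. \tag{6}$$

We use two standard inequalities.

- **Transport [14].** Let $\gamma$ be the GOE law. A symmetric random matrix $Z$ with law $\mu$ can be coupled to $\tilde Z\sim\gamma$ so that $\mathbb E\|Z-\tilde Z\|_F^2\le4\,\mathrm{KL}(\mu\|\gamma)$. In particular, $\|\mathbb EZ\|_F^2\le4\,\mathrm{KL}(\mu\|\gamma)$.
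- **Entropy power [19].** For a random vector in $\mathbb R^d$ with differential entropy $h$, the entropy power is $e^{2h/d}/(2\pi e)$. It is superadditive over independent sums and is at most $1/d$ times the trace of the covariance.

Write $K\lesssim a$ if every fixed moment of $(K-a)_+$ decays faster than every power of $d$. This relation survives conditional expectation. If $Y\ge0$ has polynomially bounded moments, it gives $\mathbb E[KY]\le a\,\mathbb EY+d^{-\omega(1)}$. We absorb these negligible terms below.

Standard Gaussian concentration gives

$$\|v\|^2\lesssim2d,\qquad\|Z_n\|\lesssim3\sqrt d,\qquad\Big\|\sum_n\sqrt{\rho_n}Z_n\Big\|\lesssim3\sqrt{\rho d}, \tag{7}$$

$$\Big\|\sum_n\frac{\rho_n}dZ_nvv^\top Z_n\Big\|\lesssim C\Gamma,\qquad\Big\|\sum_n\frac{\rho_n}dZ_n^2\Big\|\lesssim\rho+C\ell^{-2}. \tag{8}$$

For the first bound in (8), condition on $v$. The vectors $Z_nv$ are independent Gaussians with covariance at most $2\|v\|^2I$. A matrix with independent columns $\mathcal N(0,\rho_nI_d)$ has norm $\lesssim\sqrt\rho+2\sqrt{d\max\rho_n}$.

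For the second, fix a unit vector $x$. Bernstein's inequality shows that $\sum\rho_n\|Z_nx\|^2$ is within $Cd\sqrt{\max\rho_n}$ of its mean $\rho(d+1)$, except with probability $e^{-10d}$. A union bound over a $1/4$-net completes the argument.

### B. The Score

The score of the full data $X=(X_n)_n$ is

$$S=\nabla_v\log p(X\mid v)=\sum_n\sqrt{\rho_n/d}\,Z_nv.$$

Define

$$M_n^r=\mathbb E[Z_n\mid\mathcal F_r],\qquad V_r=\mathbb E[S\mid\mathcal F_r],\qquad J_r=\mathbb E\|V_r\|^2.$$

For $m\ne n$, conditional independence gives $\mathbb E\langle M_n^rv,M_m^rv\rangle=\mathbb E\langle Z_nv,Z_mv\rangle=0$. Therefore

$$J_r=\sum_n\frac{\rho_n}d\,\mathbb E\|M_n^rv\|^2. \tag{9}$$

Let $g=v-S=-\nabla_v\log p(v\mid X)$. Integration by parts gives $\mathbb E[gv^\top\mid X]=I$ and $\mathbb E[gg^\top\mid X]=\mathbb E[\nabla_vg\mid X]$, where

$$\nabla_vg=I-\sum_n\sqrt{\rho_n/d}\,Z_n+\frac\rho d(\|v\|^2I+vv^\top).$$

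By (7),

$$\|\mathbb E[gg^\top\mid X]\|\lesssim C. \tag{10}$$

The first identity also gives $\mathbb E[vv^\top\mid\Pi^R]=I+\mathbb E[V_Rv^\top\mid\Pi^R]$. Since $\mathbb E\|W^*\|_F^2=d+2$, it follows that

$$\text{gain}\le\frac{\mathbb E\|\mathbb E[W^*\mid\Pi^R]\|_F^2}{d+2}\le\frac{C(1+J_R)}d. \tag{11}$$

It remains to prove $J_r\le s_r$. The first lemma lets us replace $v$ by $V_r$ in (9).

**Lemma 1.** For all $n$ and $r$,

$$\mathbb E\|M_n^r(v-V_r)\|^2\le C(b_n+d\Gamma).$$

*Proof.* Drop the index $r$. View the protocol as an exchange between a holder of $X_n$ and a holder of $(v,Z_{-n})$. Conditioning on a message computed by either party cannot increase their mutual information. Hence

$$I(X_n;v\mid\Pi)\le I(X_n;v)\le\mathbb E\,\mathrm{KL}(P_{X_n|v}\|\gamma)=\frac{\rho_n(d+2)}4\le\Gamma.$$

By (6) and convexity, also $\mathbb E\,\mathrm{KL}(P_{X_n|\Pi}\|\gamma)\le b_n+\Gamma$.

Using fresh randomness, draw $v_1,\dots,v_d$ independently from the law of $v$ given $(X_n,\Pi)$. Set $A_j=\mathbb E[X_n\mid\Pi,v_1,\dots,v_j]$. Conditional independence gives $I(X_n;v_1,\dots,v_d\mid\Pi)\le d\Gamma$. The transport inequality therefore yields

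$$\mathbb E\|A_d\|_F^2\le Q:=4(b_n+(d+1)\Gamma).$$

The $A_j$ form a martingale, so some $j<d$ satisfies $\mathbb E\|A_{j+1}-A_j\|_F^2\le Q/d$.

Let $\mathcal F'=\sigma(v,\Pi,v_1,\dots,v_j)$, and put $A'=\mathbb E[X_n\mid\mathcal F']$ and $V'=\mathbb E[S\mid\mathcal F']$. Exchanging $v$ with $v_{j+1}$ gives $\mathbb E\|A'-A_j\|_F^2\le Q/d$. Now decompose

$$A'(v-V)=(A'-A_j)(v-V)+A_j(V'-V)+A_j(v-V').$$

We bound the second moment of each term.

- The first is at most $CQ$, because $\|v-V\|^2\lesssim Cd$.
- Given $\mathcal F$, the new samples are independent of $Z_{-n}$. So $V'$ and $V$ differ only in the $n$th summand of the score, and (7) gives $\|V'-V\|^2\lesssim C\Gamma$. Since $\|A_j\|^2\lesssim Cd$, the second is at most $Cd\Gamma$.
- The third term equals $\mathbb E[A_jg\mid\mathcal F']$. Given $X$, the matrix $A_j$ is independent of $v$. By (10), its second moment is at most $CQ$.

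Finally,

$$M_n(v-V)=\mathbb E[A'(v-V)\mid\mathcal F]-\sqrt{\rho_n}W^*(v-V),$$

and the last term has second moment at most $Cd\Gamma$. ∎

### C. The Cost of Tracking the Score

Define

$$G_n^r=\sum_{t=1}^r4^{-(b_n^{t+1}+\dots+b_n^r)/d}\,(J_t-J_{t-1}).$$

Since $V_t$ is a martingale starting at zero, $0\le G_n^r\le J_r$.

**Lemma 2.** If $b_n\le d\ell^4$, then

$$\frac1d\,\mathbb E\|(Z_n-M_n^r)V_r\|^2\ge G_n^r-C(J_r\ell^{-2}+\Gamma\ell^{14}).$$

*Proof.* Write $Z=Z_n$. List the bits of the first $r$ rounds, placing client $n$'s bits first within each round. Cut this list at deterministic positions into $L\le2\ell^8$ blocks. Do so in such a way that block $j$ contains $\beta_j\le\beta:=\lceil d/\ell^4\rceil$ bits from client $n$.

Let $\mathcal B_j$ be generated by $v$ and the first $j$ blocks. Let $S_{-n}$ be the score without its $n$th summand, and put

$$x_j=\mathbb E[S_{-n}\mid\mathcal B_j],\qquad\Delta_j=x_j-x_{j-1}.$$

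Let $\omega$ be an independent source of auxiliary randomness. Given $\mathcal B_j$, the pair $(Z,\omega)$ is independent of $Z_{-n}$. Thus $x_j$ is also the conditional expectation of $S_{-n}$ given $\mathcal G_j=\sigma(\mathcal B_j,Z,\omega)$. It follows that

$$\mathbb E[\Delta_j\mid\mathcal G_{j-1}]=0,\qquad\|\mathbb E[\Delta_j\Delta_j^\top\mid\mathcal G_{j-1}]\|\lesssim C\Gamma. \tag{12}$$

Indeed, this second moment is at most

$$\mathrm{Cov}(S_{-n}\mid\mathcal B_{j-1})=\sum_{m\ne n}\frac{\rho_m}d\,\mathrm{Cov}(Z_mv\mid\mathcal B_{j-1}),$$

and (8) applies.

*Step 1: Gaussian replacement.* We construct vectors $U_j,E_j$ that are $\mathcal G_j$-measurable, starting from $U_0=E_0=0$. They obey

$$U_j=U_{j-1}+\hat Z_j\Delta_j+\zeta_j,\qquad E_j=E_{j-1}+(Z-\hat Z_j)\Delta_j+\zeta_j'. \tag{13}$$

Here $\zeta_j,\zeta'_j$ are fresh standard Gaussian vectors. The GOE matrix $\hat Z_j$ comes from two successive couplings.

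First let $\mathcal H=\sigma(\mathcal B_{j-1},U_{j-1},E_{j-1})$. For $j>1$, the pair $(U_{j-1},E_{j-1})$ is the output of a $2d$-dimensional Gaussian channel with polynomially bounded power. Together with (6), this gives $I(Z;\mathcal H)\le b_n+Cd\ell$.

Apply the transport inequality conditionally on $\mathcal H$. It gives a $\mathcal G_{j-1}$-measurable GOE matrix $\tilde Z$, independent of $\mathcal H$, with $\mathbb E\|Z-\tilde Z\|_F^2\le Cd\ell^4$. By (12),

$$\mathbb E\|(Z-\tilde Z)\Delta_j\|^2\le C\Gamma d\ell^4. \tag{14}$$

Next let $\mathcal K=\sigma(\mathcal B_j,U_{j-1},E_{j-1})$. Given $\mathcal H$, block $j$ equals $\pi$ exactly when $Z\in\mathcal A_\pi$ and $Z_{-n}\in\mathcal C_\pi$. These sets express consistency with the bits of client $n$ and of the other clients, respectively. Put $p_\pi=\Pr(Z\in\mathcal A_\pi\mid\mathcal H)$, and let $p$ be its value at the realized block.

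The pair $(Z,\tilde Z)$ is independent of $Z_{-n}$ given $\mathcal H$. So the law of $\tilde Z$ given $\mathcal K$ has density at most $1/p$ with respect to $\gamma$. Each value of $Z_{-n}$ belongs to at most $2^{\beta_j}$ sets $\mathcal C_\pi$. Hence $\mathbb E[1/p]\le2^\beta$, which implies $\log(1/p)\lesssim2\beta$.

A second conditional coupling gives a GOE matrix $\hat Z_j$, independent of $\mathcal K$, with

$$\mathbb E[\|\tilde Z-\hat Z_j\|_F^2\mid\mathcal K]\le4\log(1/p).$$

Since $\Delta_j$ is $\mathcal K$-measurable, combining this with (14) gives

$$\mathbb E\|(Z-\hat Z_j)\Delta_j\|^2\le C\Gamma d\ell^4+C\beta\,\mathbb E\|\Delta_j\|^2.$$

*Step 2: The errors are orthogonal.* By (12), $\mathbb E\langle E_{j-1},Z\Delta_j\rangle=0$. Since $\hat Z_j$ is centered and independent of $\mathcal K$, also $\mathbb E\langle E_{j-1},\hat Z_j\Delta_j\rangle=0$. The squared errors therefore add. Using $\sum_j\mathbb E\|\Delta_j\|^2\le J_r$, we obtain

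$$\mathbb E\|E_L\|^2\le Cd(J_r\ell^{-4}+\Gamma\ell^{12}).$$

By (13), $U_L+E_L=Zx_L+\sum_j(\zeta_j+\zeta_j')$. By (7), $\mathbb E\|Z(V_r-x_L)\|^2\le Cd\Gamma$. Hence

$$\mathbb E\|ZV_r-U_L\|^2\le d\varepsilon^2,\qquad\varepsilon^2=C(J_r\ell^{-4}+\Gamma\ell^{12}). \tag{15}$$

*Step 3: Entropy power.* Let $H_j$ and $H_j^-$ be the entropy powers of the conditional laws of $U_j$ and $U_{j-1}$, respectively, given $\mathcal B_j$. These are random variables, and $H_0=0$.

Given $\mathcal B_j$, the increment $\hat Z_j\Delta_j+\zeta_j$ is Gaussian and independent of $U_{j-1}$. Its covariance is at least $\|\Delta_j\|^2I$. Thus

$$H_j\ge H_j^-+\|\Delta_j\|^2.$$

Given $\mathcal B_{j-1}$, the vector $U_{j-1}$ is independent of $Z_{-n}$. Once $Z_{-n}$ is also fixed, the block takes at most $2^{\beta_j}$ values. So the block carries at most $\beta_j\log2$ nats about $U_{j-1}$. Jensen's inequality gives

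$$\mathbb E[H_j^-\mid\mathcal B_{j-1}]\ge4^{-\beta_j/d}H_{j-1}.$$

Iterating these two inequalities yields

$$\mathbb EH_L\ge\sum_j4^{-(\beta_{j+1}+\dots+\beta_L)/d}\,\mathbb E\|\Delta_j\|^2\ge G_n^r-2\Gamma. \tag{16}$$

To justify the last inequality, split each $\Delta_j$ into orthogonal increments, one per bit. Client $n$'s own bits do not change the conditional mean of $S_{-n}$. Every other bit of round $t$ follows client $n$'s message in that round, so its weight is at least $4^{-(b_n^{t+1}+\dots+b_n^r)/d}$. Finally, the omitted $n$th term of (9) increases by at most $\rho_n(d+1)\le2\Gamma$ in total.

*Step 4: Conclusion.* The vector $M_n^rV_r$ is $\mathcal B_L$-measurable, so $\mathbb E\|U_L-M_n^rV_r\|^2\ge d\,\mathbb EH_L$. Combine this with (15) and (16) using the triangle inequality in $L^2$. The lemma follows from $G_n^r\le J_r$ and the elementary bound

$$(\sqrt a-\varepsilon)_+^2\ge a-a\ell^{-2}-\ell^2\varepsilon^2\qquad(a\ge0). \tag{17}$$

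∎

### D. Completing the Proof

Clients with $b_n>d\ell^4$ have total signal-to-noise ratio at most $\ell^{-2}$. They therefore contribute at most $J_r\ell^{-2}$ to $\sum\rho_nG_n^r$. Apply Lemma 2 to all other clients.

Since $V_r$ is $\mathcal F_r$-measurable,

$$\mathbb E\|M_n^rV_r\|^2=\mathbb E\|Z_nV_r\|^2-\mathbb E\|(Z_n-M_n^r)V_r\|^2.$$

Summing and using (8), we get

$$\sum_n\frac{\rho_n}d\,\mathbb E\|M_n^rV_r\|^2\le\sum_n\rho_n(J_r-G_n^r)+C(J_r\ell^{-2}+\Gamma\ell^{14}).$$

By (9) and Lemma 1, the square root of the left side is at least $\sqrt{J_r}-C\sqrt{\ell^2+\Gamma}$. Applying (17) and rearranging gives

$$J_r\le(1+C\ell^{-2})\sum_n\rho_n(J_r-G_n^r)+C\Gamma\ell^{14}.$$

The sequence $J_r-G_n^r$ obeys the recursion for $D_n^r$ in (2), with $J$ in place of $s$. All coefficients are nonnegative, so induction gives $J_r\le s_r$. Now (11) proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

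### A. Lower Bound

We may assume $R\le\ell/\log z$. Theorem 1 then applies to every realization of the schedule. The variable $\mathbb I_n^r$ is independent of $(D_n^{r-1},s_{r-1})$, and $D_n^{r-1}\le s_{r-1}$. Hence

$$\mathbb ED_n^r\le(1-\lambda_n)\mathbb ED_n^{r-1}+\lambda_n\mathbb Es_{r-1}.$$

Fix $y>z$. By (3),

$$\sum_n\rho_n\sum_{t\ge1}\lambda_n(1-\lambda_n)^{t-1}y^{-t}=\sum_n\frac{\rho_n\lambda_n}{y-1+\lambda_n}<1.$$

Induction therefore gives $\mathbb Es_r\le C_ys_0y^r$. Thus $\xi\le d^{-1+o(1)}y^R$. Letting $y\downarrow z$ proves the lower bound.

### B. Analysis of Algorithm 1

Fix $y\in(1,z)$. Choose constants $\alpha_n<1-4^{-k_n}$, equal within classes, so that $\lambda_n'=q_n\alpha_n$ satisfies

$$\sum_n\frac{\rho_n\lambda_n'}{y-1+\lambda_n'}>1. \tag{18}$$

Reserve a set $\mathcal N_0$ of clients whose total signal-to-noise ratio lies in $[1/\ell,2/\ell]$. Run Algorithm 1 on the others. For large $d$, their sum still satisfies (18) with a fixed margin. Below, "with high probability" means with probability $1-o(1)$.

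*Growth of $\delta_r$.* Unrolling the algorithm gives $\delta_r=\sum_{j<r}p_{rj}\delta_j$, where

$$p_{rj}=\sum_{n\notin\mathcal N_0}\rho_n\alpha_n\mathbb I_n^r\prod_{j<t<r}(1-\alpha_n\mathbb I_n^t).$$

This coefficient has mean $\sum_{n\notin\mathcal N_0}\rho_n\lambda_n'(1-\lambda_n')^{r-j-1}$ and variance at most $\rho\max\rho_n$.

By (18) and Chebyshev's inequality, there is a constant $t_0$ such that, with high probability, all $r\le C\ell$ satisfy

$$p_{r,r-1}\ge c,\qquad\text{and}\qquad\sum_{t=1}^{t_0}p_{r,r-t}\,y^{-t}\ge1\ \text{ if }r\ge t_0.$$

On this event, induction gives $\delta_r\ge cy^r$. The algorithm therefore stops at a round $R_1\le\ell/\log y$. Since $p_{rj}\le\rho$, we also have

$$\sum_{r\le R_1}\delta_r\le Cd\ell^{-9},\qquad\sum_{r\le R_1}\delta_r^{-1/2}\le C. \tag{19}$$

*Gaussian structure.* Condition on $v$, the schedule, and the messages before round $r$. We claim that after Step 1, all the vectors $e_n$ and matrices $P_rZ_nP_r$ are independent. Each $e_n$ is Gaussian with covariance $\sigma_nP_r$, and each $P_rZ_nP_r$ is GOE on the range of $P_r$.

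This holds for $r=1$. In Step 2, the vectors $\hat e_n$ and $e_n-\hat e_n$ are uncorrelated and jointly Gaussian. Their covariances are $\alpha_n\sigma_nP_r$ and $(1-\alpha_n)\sigma_nP_r$. The vector $w_r$ depends only on the messages. By rotational invariance, $P_{r+1}Z_nw_r$ is then standard Gaussian on the range of $P_{r+1}$ and independent of $P_{r+1}Z_nP_{r+1}$. This proves the claim by induction.

*Growth of the overlap.* Put

$$u_r=\frac{\langle v,w_r\rangle}{\sqrt{\delta_r}},\qquad\bar u_r=\sum_{j<r}\frac{p_{rj}\delta_j}{\delta_r}\,u_j.$$

The weights in $\bar u_r$ sum to one. Following the means in the preceding induction gives

$$Y_r/\sqrt{\delta_r}=\sqrt{\delta_r/d}\;\bar u_rP_rv+g_r,$$

where $g_r$ is conditionally $\mathcal N(0,P_r)$. Let $\chi_r=\langle v,g_r\rangle/\|P_rv\|$. Given the schedule, $u_0,\chi_1,\chi_2,\dots$ are independent standard normals.

With high probability, these normals are at most $\ell$ in absolute value up to time $R_1$. Likewise, $\|v\|^2$ and all $\|g_r\|^2$ equal $d(1+O(d^{-1/3}))$.

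Suppose that $|u_j|\le C\ell$ for all $j<r$. By (19), both $\|P_rv\|^2$ and $\|Y_r\|^2/\delta_r$ then equal $d(1+O(\ell^{-7}))$. Consequently,

$$u_r=(1+O(\ell^{-7}))\,\bar u_r+(1+O(\ell^{-7}))\,\chi_r/\sqrt{\delta_r}. \tag{20}$$

Since $R_1=O(\ell)$, equations (19) and (20) preserve the bound $|u_r|\le C\ell$ up to time $R_1$.

They also show that $u_{R_1}$ is within $O(\ell^{-5})$ of the solution of (20) without its error factors. Given the schedule, that solution is a centered Gaussian. Its coefficient on $u_0$ is one, so its variance is at least one. Thus $|u_{R_1}|\ge1/\ell$ with high probability, and

$$|\langle v,w_{R_1}\rangle|\ge\sqrt d\,\ell^{-6}. \tag{21}$$

### C. Implementing Step 2 with Finitely Many Bits

The Gaussian structure above and $N\le d^{O(1)}$ imply that, with high probability, $\|e_n\|^2\le(1+o(1))d\sigma_n$ at every upload.

Let $Q$ be the target law in Step 2, and let $Q_0=\mathcal N(0,\alpha_n\sigma_nP_r)$. With $d'=\operatorname{rank}P_r$,

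$$\mathrm{KL}(Q\|Q_0)=\frac{d'}2\log\frac1{1-\alpha_n}+\frac{\alpha_n}2\Big(\frac{\|e_n\|^2}{\sigma_n}-d'\Big).$$

Choose a constant $t$ with $\frac12\log\frac1{1-\alpha_n}<t<k_n\log2$. The log-likelihood ratio is a quadratic function of a Gaussian vector. Bernstein's inequality gives $Q(dQ/dQ_0>e^{td})\le e^{-cd}$.

Public randomness supplies $2^{\lfloor k_nd\rfloor}$ independent samples from $Q_0$. The client accepts each with probability $\min\{1,e^{-td}\,dQ/dQ_0\}$ and sends the first accepted index.

Each sample is accepted with probability at least $e^{-td}/2$, so failure is exponentially unlikely. The accepted sample is within $e^{-cd}$ of $Q$ in total variation. A union bound couples the whole execution to Algorithm 1 with high probability.

### D. The Finishing Phase

We first show how to approximate $d^{-1/2}\sum_{n\in\mathcal S}\sqrt{\rho_n}X_nx$, for a fixed client set $\mathcal S$ and a unit vector $x$.

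Let $\epsilon=e^{-\sqrt\ell}$. Each client rounds $X_nx$ to $\epsilon\mathbb Z^d$, independently and without bias. With high probability all $\|X_n\|\le C\sqrt d$, so the rounded vector takes $O(d\sqrt\ell)$ bits to describe. By Chernoff's bound, a client completes this upload within $C\sqrt\ell$ rounds with probability at least $1-\epsilon^2$.

The normalized sum of the rounding errors has second moment at most $\rho\epsilon^2$. The set of missing clients is independent of the data, and its expected total signal-to-noise ratio is at most $\rho\epsilon^2$. Its normalized matrix sum therefore has expected squared operator norm $O(\epsilon^2)$. So the total error is at most $\sqrt\epsilon$, except with probability $O(\epsilon)$.

Now let $\rho'=\sum_{n\notin\mathcal N_0}\rho_n$, which tends to $\rho$, and put

$$K=(\rho'd)^{-1/2}\sum_{n\notin\mathcal N_0}\sqrt{\rho_n}X_n.$$

This matrix is $\sqrt{\rho'}vv^\top/d$ plus a GOE matrix divided by $\sqrt d$. By [18], the following hold in probability:

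- its top eigenvalue tends to $\sqrt\rho+1/\sqrt\rho>2$;
- its other eigenvalues have absolute value at most $2+o(1)$;
- its top unit eigenvector $\hat v$ satisfies $\langle\hat v,v\rangle^2/d\to1-1/\rho$.

Use the reserved clients to approximate $x_0=d^{-1/2}\sum_{n\in\mathcal N_0}\sqrt{\rho_n}X_nw_{R_1}$. Their noise is independent of $(v,\hat v,w_{R_1})$. By (21), with high probability, $\|x_0\|\le1$ and $|\langle x_0,\hat v\rangle|\ge c\ell^{-7}$.

Starting from $x_0$, take $O(\log\ell)$ approximate power steps with $K$. The accumulated error is at most $\ell^{O(1)}\sqrt\epsilon=o(\ell^{-7})$. The normalized result $x$ therefore satisfies $|\langle x,\hat v\rangle|\to1$. This phase takes $O(\sqrt\ell\log\ell)=o(\ell)$ rounds.

Output $\hat W=(1-1/\rho)\sqrt d\,xx^\top$, or zero if the procedure has not finished in time. Then

$$\|\hat W-W^*\|_F^2/d\to1-(1-1/\rho)^2$$

in probability. These variables are uniformly integrable, so the gain tends to $\xi^*>\xi$. The total number of rounds is at most $\ell/\log y+o(\ell)$. Letting $y\uparrow z$ completes the proof. ∎
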